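# Bit Complexity Analysis of Non-I.I.D. SplitFed Learning with a Narrow Cut Layer and Auxiliary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In SplitFed Learning (SFL), an auxiliary network stands in for the server-side model so that clients can train with little feedback. We ask how much information about the server such a replacement must carry if training is to reach an $\epsilon$-stationary point of the true end-to-end loss. Suppose that the cut layer has width $d$ and that the server's loss has $s$ bounded derivatives in the activations, and put $\alpha=d/(d+s)$. With uploads and local computation free, we prove that $\Theta(\epsilon^{-\alpha(2+\alpha)})$ feedback bits are necessary and sufficient. For a frozen server and $d\ge2$, the answer is $\Theta(\epsilon^{-6\alpha/(3-\alpha)})$. We also determine the number of uploaded bits, with feedback free, up to one logarithm. Its exponent is $\alpha(2+\alpha)$ when both sides train and $2\alpha$ when the clients are frozen. The lower bounds hold for all randomized protocols. The upper bounds do not depend on model size or data heterogeneity.

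**Keywords:** SplitFed Learning; Auxiliary Networks; Communication Complexity; Non-Convex Optimization; Lower Bounds

## 1. Introduction

In SFL [1], $m$ clients train the lower layers $x$ of a network and a server trains the upper layers $w$. With weight decay $\lambda$, they solve

$$\min_{x,w}\;F(x,w)\triangleq\frac1m\sum_{i=1}^{m}\mathbb E_{\xi\sim D_i}\big[h_w(z_\xi(x))\big]+\frac\lambda2\big(\|x\|^2+\|w\|^2\big). \tag{1}$$

Here $z_\xi(x)$ consists of the cut-layer activation and the label of sample $\xi$, and $h_w$ is the loss that the server computes from them.

Returning a gradient for every activation is expensive. The CSE-SFL algorithm [2], in the form analyzed by Talebi [3], trains the clients against an auxiliary network and contacts the server-side model only every $l$ rounds. That analysis treats the auxiliary loss and the server loss separately. For the premise that a small auxiliary network can replace the server, it relies on earlier empirical work.

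We turn this premise into a question: *how many bits about the server must reach the clients before $\|\nabla F\|\le\epsilon$ can be guaranteed?* Auxiliary weights, gradients and all other messages are counted alike. We answer this question and its counterpart for uploads. With $\alpha=d/(d+s)$, the number of bits is as follows.

| Direction counted | Both sides train | Sender's model is frozen |
|---|---|---|
| Server to clients | $\Theta(\epsilon^{-\alpha(2+\alpha)})$ | $\Theta(\epsilon^{-6\alpha/(3-\alpha)})$ for $d\ge2$ |
| Clients to server | $\tilde\Theta(\epsilon^{-\alpha(2+\alpha)})$ | $\tilde\Theta(\epsilon^{-2\alpha})$ |

## 2. Related work

1. **SplitFed learning**

   Han et al. [4] prove convergence of SFL on heterogeneous data, and Dachille et al. [5] study the position of the cut. These works analyze particular algorithms. To our knowledge, no earlier work gives matching bit bounds in terms of the cut width.

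2. **Auxiliary networks**

   Local losses are used for SFL in [2,6]. The closest algorithm to ours is FSL-SAGE [7], which periodically aligns the auxiliary network with the server. It bounds the squared end-to-end gradient by $O(1/\sqrt T)$ plus the auxiliary estimation error, and controls that error through a learnability assumption. We also use periodic alignment, but need no such assumption.

3. **Optimization complexity**

   Recursive variance reduction reaches stationarity with $O(\epsilon^{-3})$ sample gradients [8], which is optimal for general mean-square smooth oracles [9]. Every exponent in our table is below 3. Interpolation in low-dimensional data is used in [10,11], with oracle bounds that depend on the parameter dimension. Bit lower bounds for distributed minimization, also dimension dependent, appear in [12].

   Our protocols combine the estimator of [8] with Bakhvalov's use of an approximation as a control variate [13] and Vavasis's coarse global search followed by descent [14]. They also use stochastic rounding [15] and multiplicative weights on a data histogram [16].

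   Our hard function is a gated chain in the tradition of [17]. Its closest relative is the chain of hidden sign vectors of Peng et al. [18], which bounds oracle calls for individually smooth sums. Our chain must also factor through a $d$-dimensional cut, and must stay hard when the sender knows the whole instance.

## 3. SplitFed Learning Scenario

Let $x\in\mathbb R^{d_C}$, $w\in\mathbb R^{d_S}$ and $u=(x,w)$. The datasets $D_i$ are finite and otherwise arbitrary. A random sample $\xi$ is drawn by choosing a client uniformly and then one of its data points uniformly.

Each sample has a label $y_\xi$ in a fixed finite set $\mathcal Y$ and a $C^1$ forward map $g_\xi:\mathbb R^{d_C}\to[0,1]^d$. We write

$$z_\xi(x)=(g_\xi(x),y_\xi)\in Z\triangleq[0,1]^d\times\mathcal Y,\qquad f_\xi(u)=h_w(z_\xi(x)).$$

The clients and their aggregator form one party, whose input is the datasets and the maps $z_\xi$. The server's input is the family $(h_w)_w$, which the clients do not know. The dimensions, $\lambda$ and all random coins are public, and local computation is unrestricted. The clients output $x$ and the server outputs $w$. On every admissible instance, we require $\|\nabla F(x,w)\|\le\epsilon$ with probability at least $2/3$.

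We count the bits in one direction, from the *sender* to the *receiver*, and leave the other direction unrestricted. We may therefore assume that the sender knows the whole instance. The receiver's output is a function of its own input, the coins and the bits received.

Let $B_\downarrow(\epsilon)$ be the least worst-case number of server-to-client bits that suffices for all $d_C,d_S,m,\lambda$. Define $B_\uparrow(\epsilon)$ likewise for uploads. Let $B^0_\downarrow$ and $B^0_\uparrow$ be the same quantities when the sender has no trainable parameters.

Algorithm 1 applies in both directions. The appendix specifies its auxiliary models and batch sizes.

**Algorithm 1** Auxiliary training with sampled corrections

```
Input: accuracy ε, resolution η, period l
Set μ = ε/15 and T = ⌈6η/μ²⌉
Warm start:
    Sender takes its block from an η-minimizer of F
    Sender transmits an auxiliary model of resolution η
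    Receiver minimizes the auxiliary objective to within η
for t = 0, ..., T−1 do
    if t ≡ 0 mod l then
        Sender refreshes the auxiliary model, unless it is frozen
        G^t ← auxiliary gradient + sampled correction
    else
        G^t ← G^(t−1) + sampled gradient increment
    end if
    Receiver steps a distance μ against G^t + λ·(its block)
    Sender steps a distance μ against its partial gradient of F
    (a party whose direction is zero does not move)
end for
Output u^t for a uniformly random t in {0, ..., T−1}
```

## 4. Bit complexity analysis

Fix integers $d,s\ge1$ and put $\alpha=d/(d+s)$.

**Assumption 1.** *(Smoothness in the parameters) Every $f_\xi$, and every map $w\mapsto h_w(z)$ with $z\in Z$, is $1$-smooth, meaning that its gradient is $1$-Lipschitz. Also, $0\le\lambda\le1$.*

**Assumption 2.** *(Smoothness at the cut) Every $h_w$ belongs to the class $\mathcal H$ of functions on $Z$ whose partial derivatives of orders $0,\dots,s$ in the activation are continuous and bounded by $1$ in absolute value.*

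Per-sample smoothness is also assumed in [7]. For a smoothness constant $L$, rescale the parameters and replace $\epsilon$ by $\epsilon/\sqrt L$. Throughout, $\epsilon$ is sufficiently small, and implied constants depend only on $d$, $s$ and $|\mathcal Y|$.

### 4.1. Feedback to the Client-Side Model

**Theorem 1.** *Under Assumptions 1 and 2,*

$$B_\downarrow(\epsilon)=\Theta\big(\epsilon^{-\alpha(2+\alpha)}\big).$$

*Algorithm 1 attains this bound with period $l=\lceil\epsilon^{-\alpha}\rceil$. After the warm start, it sends $O(\epsilon^{-\alpha^2})$ auxiliary models of $O(\epsilon^{-2\alpha})$ bits each.*

**Corollary 1.** *Suppose that a method runs for $T$ rounds and sends at most $b$ bits to the clients once every $l$ rounds. If it guarantees $\epsilon$-stationarity, then $b\lceil T/l\rceil=\Omega(\epsilon^{-\alpha(2+\alpha)})$, whatever its auxiliary architecture and number of local steps.*

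**Theorem 2.** *Under Assumptions 1 and 2, for a frozen server and $d\ge2$,*

$$B^0_\downarrow(\epsilon)=\Theta\big(\epsilon^{-6\alpha/(3-\alpha)}\big)=\Theta\big(\epsilon^{-6d/(2d+3s)}\big).$$

*The upper bound also holds for $d=1$.*

**Corollary 2.** *Let $s=2$ and $d\ge2$. An auxiliary network that replaces all feedback from a frozen server needs $\Omega(\epsilon^{-3d/(d+3)})$ bits in the worst case, even if it is designed with full knowledge of the clients' data.*

### 4.2. Uploads to the Server-Side Model

**Theorem 3.** *Under Assumptions 1 and 2,*

$$\Omega\big(\epsilon^{-\alpha(2+\alpha)}\big)\le B_\uparrow(\epsilon)\le O\big(\epsilon^{-\alpha(2+\alpha)}\log(1/\epsilon)\big).$$

**Theorem 4.** *Under Assumptions 1 and 2, for frozen clients,*

$$\Omega\big(\epsilon^{-2\alpha}\big)\le B^0_\uparrow(\epsilon)\le O\big(\epsilon^{-2\alpha}\log(1/\epsilon)\big).$$

**Corollary 3.** *For $d\ge2$, the quantities $B^0_\uparrow$, $B^0_\downarrow$ and $B_\downarrow$ are polynomially separated, since*

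$$2\alpha<\frac{6\alpha}{3-\alpha}<\alpha(2+\alpha)<3.$$

## 5. Discussion and Conclusions

### 5.1. Summary of Contributions

- **Client-Side Model:** We determined the feedback needed for end-to-end stationarity up to constant factors, for trained and for frozen servers.
- **Server-Side Model:** We determined the required upload up to one logarithm. The two directions have the same exponent when both sides train. When the sender is frozen, feedback is polynomially more expensive.

### 5.2. Implications

The value of an auxiliary network is governed by the ratio $d/s$. For $d=s=2$, the feedback exponent is $5/4$, compared with $3$ for generic variance reduction. As $d/s$ grows, the optimal exponent tends to $3$, and no design of the auxiliary network can prevent this.

The results measure information rather than running time. The warm start uses global minimization, and the choice of auxiliary model need not be efficient. Without the warm start, the proof of Theorem 1 gives $O(\epsilon^{-2\alpha}+\Delta\epsilon^{-2-\alpha})$ feedback bits from an initial gap $\Delta$. The hard instances use a small positive $\lambda$ and parameter dimensions polynomial in $1/\epsilon$.

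We leave open the optimal sum of the two directions, the logarithms in Theorems 3 and 4, and the case $d=1$ of Theorem 2.

## Appendix A. Proofs

Below, $C$ denotes a sufficiently large constant and $\kappa>0$ a sufficiently small one.

### Appendix A.1. Common Lemmas

**Lemma A1.** *If $r$ is $K$-smooth on a Euclidean space and $|r|\le\eta$, then $\|\nabla r\|^2\le4K\eta$.*

**Proof.** We have $-\eta\le r(u-\nabla r(u)/K)\le\eta-\|\nabla r(u)\|^2/(2K)$. □

Let $\Gamma^t$ be the gradient of $\mathbb E_\xi f_\xi$ at $u^t$ with respect to the receiver's block.

**Lemma A2.** *If $F(u^0)\le\inf F+6\eta$ and $\mathbb E\|G^t-\Gamma^t\|\le\mu$ for all $t$, then Algorithm 1 succeeds with probability at least $2/3$.*

**Proof.** For any vectors $a,b$, we have $\langle a,b/\|b\|\rangle\ge\|a\|-2\|a-b\|$, with the convention $0/0=0$. Apply this to each block. Since $F$ is $2$-smooth and a joint step has length at most $\sqrt2\mu$,

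$$F(u^{t+1})\le F(u^t)-\mu\|\nabla F(u^t)\|+2\mu\|G^t-\Gamma^t\|+2\mu^2.$$

Summing gives

$$\frac1T\sum_t\mathbb E\|\nabla F(u^t)\|\le\frac{6\eta}{\mu T}+4\mu\le\frac\epsilon3.$$

Markov's inequality completes the proof. □

**Lemma A3.** *Consider instances indexed by a finite set $I$, all with the same public data and the same receiver input. If the receiver's block of any $\epsilon$-stationary point determines the index, then at least $\log_2|I|-2$ bits are needed.*

**Proof.** By averaging, some choice of coins succeeds on at least $2|I|/3$ indices. These indices produce distinct received strings. There are fewer than $2^{B+1}$ strings of length at most $B$. □

### Appendix A.2. The Hard Function

We construct a function whose approximate stationary points all reveal $N$ hidden codewords of length $M$.

Call a family of functions *tame* if their values, gradient norms and smoothness constants are bounded by an absolute constant, independent of $M$ and $N$. A product of two tame functions is tame.

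Fix a $C^\infty$ function $\zeta$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and has $\zeta'<0$ on $(0,1)$. Put

$$\phi(\tau)=1-\zeta(10\tau-8),\qquad \sigma(\tau)=\int_0^\tau\zeta(|r|-2)\,dr.$$

Thus $\phi$ rises from $0$ to $1$ on $[0.8,0.9]$. The function $\sigma$ is tame, equals the identity on $[-2,2]$, and has $0\le\sigma'\le1$.

**The code.** Let $0<\theta\le1/4$. Hoeffding's inequality and greedy selection give a set $\mathcal C\subset\{\pm M^{-1/2}\}^M$ with

$$|\mathcal C|\ge\tfrac12e^{\theta^2M/2},\qquad|\langle c,c'\rangle|\le\theta\quad(c\ne c').$$

The cones $K_c=\{v\ne0:\langle c,v\rangle\ge0.8\|v\|\}$ are disjoint, because $\|c+c'\|\le\sqrt{2.5}<1.6$. On $\mathbb R^M$, define $\psi_c(0)=0$ and

$$\psi_c(v)=\|v\|^2\,\zeta(\|v\|-4)\,\phi\Big(\frac{\langle c,v\rangle}{\|v\|}\Big),\qquad\Psi(v)=\sum_{c\in\mathcal C}\psi_c(v)\,c.$$

Away from $0$, the function $\psi_c$ has gradient $O(\|v\|)$ and bounded Hessian. It vanishes outside $K_c$ and for $\|v\|\ge5$. Hence $\sum_cb_c\psi_c$ is tame whenever all $|b_c|\le1$.

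**The gates.** For $v=(v_1,\dots,v_N)\in(\mathbb R^M)^N$, let

$$S_k=3\sum_{i<k}\zeta(\|v_i\|-3)^2,$$

$$p_k=\zeta(S_k)\,\zeta(\|v_k\|-1),\qquad q_k=\zeta(S_k-1)\,\zeta(\|v_k\|-2).$$

On the closed support of $q_k$, we have $S_k\le2$ and $S_i\ge3$ for all $i>k$. These supports are therefore disjoint. Also, $q_k=1$ on the support of $p_k$.

We have $\|\nabla S_k\|^2\le CS_k$, and $\nabla^2S_k$ is block diagonal with bounded blocks. Thus $p_k$ is tame. By disjointness, $\sum_kb_kp_k$ and $\sum_kp_k\langle b_k,v_k\rangle$ are tame for scalars, respectively vectors, $b_k$ of norm at most $1$.

**The objective.** Fix hidden codewords $c_1,\dots,c_N\in\mathcal C$ and $0<\beta\le1/2$. For $a\in\mathbb R^N$, put

$$\rho_k(a)=\zeta\big(4\|a/\beta-e_k\|-1\big),\qquad W(a)=\sum_k\rho_k(a)c_k,\qquad P(v)=\sum_kp_k(v)v_k.$$

The $\rho_k$ have disjoint supports, gradients $O(1/\beta)$ and Hessians $O(1/\beta^2)$. Moreover, $W(a)=c_k$ whenever $\|a-\beta e_k\|\le\beta/4$. Define

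$$\Phi(v,a)=\tfrac12\|v\|^2+\tfrac12\|a\|^2-\sum_k\langle c_k,\Psi(v_k)\rangle-\beta\sum_kp_k(v)\sigma(a_k)-\beta^3\langle W(a),P(v)\rangle,$$

$$\Phi_0(v)=\tfrac12\|v\|^2-\sum_k\langle c_k,\Psi(v_k)\rangle-\beta^3\sum_kp_k(v)\langle c_k,v_k\rangle.$$

The three subtracted terms of $\Phi$ have separate roles. The *memory* term holds a block in place only if it points toward the correct codeword. The *request* term tells the owner of $a$ which block is the first blank one. The *display* term then pushes that block toward its codeword.

**Lemma A4.** *There are absolute constants $\beta,\theta,\gamma>0$ with the following property. If $\|\nabla\Phi(v,a)\|\le\gamma$ or $\|\nabla\Phi_0(v)\|\le\gamma$, then $v_k\in K_{c_k}$ for every $k$.*

**Proof.** The constant $C$ in this proof does not depend on $\beta$ or $\theta$. Take $\beta$ small, then $\gamma=\beta^3/10$, and $\theta\le1/4$ with $C\theta\le\beta^3/10$.

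*Step 1: every block is set or blank.* Let $U_c(y)=\frac12\|y\|^2-\psi_c(y)$. Write $y=re$ with $\|e\|=1$, and let $\tau=\langle c,e\rangle$. For $0<r\le4$,

$$\nabla U_c(y)=r\big(1-2\phi(\tau)\big)e-r\phi'(\tau)(c-\tau e). \tag{A1}$$

The two terms are orthogonal. The continuous function $(1-2\phi)^2+(\phi')^2(1-\tau^2)$ is positive on $[-1,1]$, so it is at least $\kappa_0^2$ for some $\kappa_0\in(0,1]$. Outside $K_c$, we have $\nabla U_c(y)=y$. Therefore $\|\nabla U_c(y)\|\ge\kappa_0\|y\|$ unless $y\in K_c$ and $\|y\|>4$.

In the gradient with respect to $v_k$, the codewords $c\ne c_k$ contribute at most $C\theta$. The request and display terms contribute at most $C\beta$. For small $\beta$, it follows that

$$\|\nabla U_{c_k}(v_k)\|\le\gamma+C\theta+C\beta<\kappa_0/2.$$

Each block is thus either *set* ($v_k\in K_{c_k}$ and $\|v_k\|>4$) or *blank* ($\|v_k\|<1/2$).

*Step 2: the first blank block is displayed.* Suppose that $k$ is the first blank block. In a neighborhood of $v$, we have $p_k=1$, and all other $p_i$ vanish. In the case of $\Phi$, the gradient in $a$ gives

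$$\|a-\beta\sigma'(a_k)e_k\|\le\gamma+C\beta^2\le\beta/4.$$

This forces $|a_k|\le2$, so $\sigma'(a_k)=1$, and then $W(a)=c_k$. For both $\Phi$ and $\Phi_0$, the gradient in $v_k$ now gives

$$\|\nabla U_{c_k}(v_k)-\beta^3c_k\|\le\gamma+C\theta\le0.2\beta^3. \tag{A2}$$

*Step 3: a displayed block cannot be blank.* If $v_k=0$, the left side of (A2) is $\beta^3$. Otherwise, apply (A1) to the vector in (A2).

- If $\tau\ge0.9$, its component along $e$ is $-r-\beta^3\tau\le-0.9\beta^3$.
- If $\tau\le-0.9$, that component is $r-\beta^3\tau\ge0.9\beta^3$.
- If $|\tau|<0.9$, its component orthogonal to $e$ has norm $(r\phi'(\tau)+\beta^3)\sqrt{1-\tau^2}\ge0.4\beta^3$.

Each case contradicts (A2), so all blocks are set. □

Fix these constants from now on. The next lemma realizes such functions as split networks.

**Lemma A5.** *Let $m\le3$ and*

$$\Xi(v,a)=\tfrac12\|v\|^2+\tfrac12\|a\|^2-\sum_{i=1}^m\frac{A_i}{n_i}\sum_{j=1}^{n_i}X_{ij}(v)Y_{ij}(a),$$

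*where the $X_{ij},Y_{ij}$ are tame, $0<A_i\le\sqrt M$, and $A_in_i^{s/d}\le M^{1/2+s/d}$. Then some instance satisfying Assumptions 1 and 2 has*

$$F(x,w)=\Lambda\,\Xi(x/\ell,w/\ell),\qquad\Lambda/\ell=\kappa M^{-1/(2\alpha)}.$$

*The clients' input does not depend on the $Y_{ij}$, and the server's input does not depend on the $X_{ij}$.*

**Proof.** Use a single label, and set

$$\ell=M^{-s/(2d)},\qquad\Lambda=\kappa M^{-1/2-s/d},\qquad\lambda=\Lambda/\ell^2\le1.$$

Let $R\ge2$ be a constant bounding all $|X_{ij}|$ and $|Y_{ij}|$. Let $b(z)=z_1\chi(z)$, where $\chi$ is smooth, is supported in $(-1,1)^d$, and equals $1$ on $[-\frac12,\frac12]^d$.

Inside $[\frac{i-1}3,\frac i3]^d$, choose $n_i$ grid cubes with centers $o_{ij}$ and half-side $\delta_i=\Theta(n_i^{-1/d})$. Give client $i$ one sample per cube, and define

$$g_{ij}(x)=o_{ij}+\frac{\delta_i}{2R}X_{ij}(x/\ell)\,e_1,$$

$$h_w(z)=-2mR\Lambda\sum_{i,j}A_i\,Y_{ij}(w/\ell)\,b\Big(\frac{z-o_{ij}}{\delta_i}\Big).$$

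Then $f_{ij}=-m\Lambda A_iX_{ij}(x/\ell)Y_{ij}(w/\ell)$, which gives the stated $F$.

The bumps have disjoint supports. The derivatives of $h_w$ up to order $s$ are therefore at most $C\Lambda\max_iA_in_i^{s/d}\le C\kappa$. The smoothness constants in Assumption 1 are at most $C\Lambda\sqrt M/\ell^2=C\kappa$. Both assumptions hold for small $\kappa$. □

### Appendix A.3. Feedback to the Client-Side Model

The upper bounds use three tools.

**Auxiliary models.** By the Kolmogorov–Tikhomirov entropy bound [19, Theorem 2.7.1], for $0<\eta\le1$ the class $\mathcal H$ can be partitioned into $2^{O(\eta^{-d/s})}$ cells of sup-norm diameter at most $\eta$. To send an auxiliary model of resolution $\eta$, the server names the cell containing $h_w$.

By a fixed rule, the clients choose a function $\hat h$ in that cell for which every $\hat h\circ z_\xi$ is $1$-smooth. One exists, since $h_w$ qualifies. The residual $r_\xi=(h_w-\hat h)\circ z_\xi$ is then $2$-smooth and bounded by $\eta$. Lemma A1 gives

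$$\|\nabla r_\xi\|^2\le8\eta. \tag{A3}$$

The auxiliary objective, obtained by replacing $h_w$ with $\hat h$ in (1), is uniformly within $\eta$ of $F(\cdot,w)$. The warm start therefore achieves $F(u^0)\le\inf F+4\eta$.

**Rounding.** Suppose that a vector has norm at most $R$ and lies in a subspace of dimension at most $2d$, where $R$ and the subspace are known to the clients. In a common orthonormal basis, round each coordinate randomly to $\pm R$, preserving its mean. This takes $2d$ bits and gives an unbiased estimate with squared norm at most $2dR^2$.

**Gradient estimates.** By the chain rule, $\nabla r_\xi(x)$ lies in the row space of the Jacobian of $g_\xi$ at $x$, which the clients know. Suppose that $t\equiv0\bmod l$ and that the current auxiliary model has resolution $\eta'$. Let $G^t$ be $\nabla\mathbb E_\xi[\hat h\circ z_\xi](x^t)$ plus the average of $\lceil C\eta'/\mu^2\rceil$ independent rounded samples of $\nabla r_\xi(x^t)$. By (A3), its mean squared error is at most $\mu^2/9$.

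In the other rounds, the vector $\nabla_xf_\xi(u^t)-\nabla_xf_\xi(u^{t-1})$ has norm at most $\sqrt2\mu$ and lies in the sum of two known row spaces. Averaging $\lceil Cl\rceil$ fresh rounded samples gives a conditionally unbiased estimate of $\Gamma^t-\Gamma^{t-1}$, with variance at most $\mu^2/(9l)$.

These errors are martingale differences, and fewer than $l$ of them accumulate. Hence $\mathbb E\|G^t-\Gamma^t\|\le2\mu/3$, and Lemma A2 applies.

**Proof of Theorem 1.** *Upper bound.* Use the warm-start resolution, refresh resolution and period

$$\eta=\epsilon^{(1-\alpha)(2+\alpha)},\qquad\eta'=\epsilon^{2(1-\alpha)},\qquad l=\lceil\epsilon^{-\alpha}\rceil. \tag{A4}$$

Then $T=O(\epsilon^{-\alpha-\alpha^2})$ and $\lceil T/l\rceil=O(\epsilon^{-\alpha^2})$. Since $d/s=\alpha/(1-\alpha)$, both $(\eta')^{-d/s}$ and $\eta'/\epsilon^2$ equal $\epsilon^{-2\alpha}$. The number of bits is

$$O\Big(\eta^{-d/s}+\lceil T/l\rceil\epsilon^{-2\alpha}+Tl\Big)=O\big(\epsilon^{-\alpha(2+\alpha)}\big). \tag{A5}$$

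*Lower bound.* Take $N=\lfloor M^{\alpha/2}\rfloor$. The function $\Phi$ has the form required by Lemma A5, with three clients. Below, $j$ indexes the coordinates of $\mathbb R^M$.

| Client | Samples | $n_i$ | $A_i$ | $X(v)$ | $Y(a)$ |
|---|---|---|---|---|---|
| memory | $(k,j)$ | $NM$ | $N$ | $\sqrt M\,\Psi_j(v_k)$ | $\sqrt M\,c_{k,j}$ |
| request | $k$ | $N$ | $N$ | $p_k(v)$ | $\beta\sigma(a_k)$ |
| display | $j$ | $M$ | $\sqrt M$ | $P_j(v)$ | $\beta^3\sqrt M\,W_j(a)$ |

All the functions $X,Y$ are tame by Appendix A.2, and no $X$ depends on the hidden codewords. The size conditions hold because $N\le\sqrt M$ and

$$N(NM)^{s/d}=N^{1/\alpha}M^{s/d}\le M^{1/2+s/d}.$$

Choose the largest $M$ with $\gamma\kappa M^{-1/(2\alpha)}\ge\epsilon$, so that $M=\Theta(\epsilon^{-2\alpha})$. At an $\epsilon$-stationary point of $F$, we have $\|\nabla\Phi\|\le\gamma$. By Lemma A4 and the disjointness of the cones, $x$ determines $(c_1,\dots,c_N)$. Lemma A3 gives

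$$B_\downarrow(\epsilon)\ge N\log_2|\mathcal C|-2=\Omega(NM)=\Omega\big(\epsilon^{-\alpha(2+\alpha)}\big).\qquad\square$$

**Proof of Theorem 2.** *Upper bound.* The server is frozen, so the warm-start auxiliary model satisfies (A3) in every round. Take $l=\lceil\epsilon^{-2d/(2d+3s)}\rceil$ and $\eta=\eta'=(l\epsilon)^2$. Then $T=O(l^2)$, and the number of bits is

$$O\big(\eta^{-d/s}+\lceil T/l\rceil l^2+Tl\big)=O\big(\epsilon^{-6d/(2d+3s)}\big).$$

*Lower bound.* A frozen server cannot change the codeword that it displays. We therefore realize $\Phi_0$ by moving activations between cubes along the zero set of $h$. Put

$$M=N^2,\quad\ell=N^{-3s/(2d)},\quad\Lambda=\kappa N^{-1-3s/d},\quad\lambda=\Lambda/\ell^2,\quad v=x/\ell.$$

Divide each of $[0,\frac13]^d$ and $[\frac13,\frac23]^d$ into $n^d$ cubes of half-side $\delta=1/(6n)$, where $n=\lceil(2N^3)^{1/d}\rceil$. In the first grid, choose distinct centers $o_{kj}$ for $k\le N$ and $j\le M$.

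In the second grid, choose distinct centers $o'_{kj}$ whose first coordinate depends only on $j$. This is possible because $d\ge2$. Indeed, each of the $n$ slabs with a fixed first coordinate has $n^{d-1}\ge N$ cubes, so the slabs contain at least $n^d/(2N)\ge M$ disjoint groups of $N$ cubes.

With $b$ and $R$ as in Lemma A5, define

$$h(z)=-4R\Lambda N\sum_{k,j}(Nc_{k,j})\Big[b\Big(\frac{z-o_{kj}}\delta\Big)+\beta^3b\Big(\frac{z-o'_{kj}}\delta\Big)\Big].$$

There are two clients, with $NM$ and $M$ samples. Their forward maps are

$$g_{kj}=o_{kj}+\frac{\delta}{2R}N\Psi_j(v_k)\,e_1,$$

$$g'_j=o'_{1j}+\sum_kq_k(v)(o'_{kj}-o'_{1j})+\frac\delta{2R}P_j(v)\,e_1.$$

These maps are $C^1$ and do not depend on the hidden codewords.

On the support of $p_k$, we have $g'_j=o'_{kj}+\frac\delta{2R}p_kv_{k,j}e_1$. Outside all these supports, $g'_j$ is a convex combination of $o'_{1j},\dots,o'_{Nj}$. It then lies on the middle hyperplane of their slab, where $h=0$. Thus the maps take values in $[0,1]^d$, and the sample losses are

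$$f_{kj}=-2\Lambda N\,(Nc_{k,j})\,N\Psi_j(v_k),\qquad f'_j=-2\Lambda N\beta^3\sum_k(Nc_{k,j})\,p_k(v)\,v_{k,j}.$$

Averaging gives $F(x)=\Lambda\Phi_0(x/\ell)$.

Since $Nc_{k,j}=\pm1$, each loss is $\Lambda N$ times a tame function of $v$. Its smoothness constant is at most $C\Lambda N/\ell^2=C\kappa$. The derivatives of $h$ up to order $s$ are at most $C\Lambda N\delta^{-s}=O(\kappa)$. Both assumptions hold for small $\kappa$.

Choose the largest $N$ with $\gamma\Lambda/\ell=\gamma\kappa N^{-1-3s/(2d)}\ge\epsilon$. Lemmas A4 and A3 give

$$B^0_\downarrow(\epsilon)=\Omega(N^3)=\Omega\big(\epsilon^{-6d/(2d+3s)}\big).\qquad\square$$

### Appendix A.4. Uploads to the Server-Side Model

Here the auxiliary model stands in for the clients' data. Let $\epsilon^2\le\eta\le1$.

For each label, use tensor Lagrange interpolation of coordinate degree $s-1$ on a grid of cubes of side $\Theta(\eta^{1/s})$. This reproduces Taylor polynomials of degree $s-1$. We obtain $O(\eta^{-d/s})$ nodes $o\in Z$ and functions $L_o$ with $\sum_o|L_o(z)|\le C$, such that

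$$r_z(w)\triangleq h_w(z)-\sum_oL_o(z)h_w(o)\quad\text{satisfies}\quad|r_z|\le\eta,\quad\|\nabla r_z\|\le C\sqrt\eta. \tag{A6}$$

The value bound follows from Taylor's theorem. The gradient bound follows from Lemma A1, because $r_z$ is $O(1)$-smooth in $w$.

Round each $z$ to a point $\bar z$ of a public grid $\bar Z$, keeping the label, with $\ell_1$ error at most $\epsilon^4$. A grid point takes $O(\log(1/\epsilon))$ bits. By Assumption 2 and Lemma A1,

$$|h_w(z)-h_w(\bar z)|\le\epsilon^4,\qquad\|\nabla_wh_w(z)-\nabla_wh_w(\bar z)\|\le3\epsilon^2. \tag{A7}$$

To send an auxiliary model of resolution $\eta$ at $x$, the clients send approximations $\hat L_o$ of the numbers $\mathbb E_\xi L_o(\bar z_\xi(x))$, with total absolute error at most $\epsilon^4$. This takes $O(\eta^{-d/s}\log(1/\epsilon))$ bits. The server forms $Q(w)=\sum_o\hat L_oh_w(o)$. Lemma A1 gives $\|\nabla_wh_w(o)\|\le2$, so

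$$\mathbb E_\xi f_\xi(x,w)=Q(w)+\mathbb E_\xi r_{\bar z_\xi(x)}(w)+e(w),\qquad|e|\le2\epsilon^4,\quad\|\nabla e\|\le5\epsilon^2. \tag{A8}$$

**Proof of Theorem 3.** *Upper bound.* Run Algorithm 1 with the parameters (A4). By (A6) and (A8), the warm-start model $Q$ is uniformly within $2\eta$ of $\mathbb E_\xi f_\xi(x^0,\cdot)$. Hence $F(u^0)\le\inf F+6\eta$.

When $t\equiv0\bmod l$, the clients send a model of resolution $\eta'$ and $\lceil C\eta'/\mu^2\rceil$ independent samples $\bar z_\xi(x^t)$. The server lets $G^t$ be $\nabla Q(w^t)$ plus the average of the corresponding residual gradients. By (A6), the sampling variance is at most $\mu^2/9$.

In the other rounds, the clients send $\lceil Cl\rceil$ independent pairs $(\bar z_\xi(x^t),\bar z_\xi(x^{t-1}))$. The server averages the differences

$$\nabla_wh_{w^t}(\bar z_\xi(x^t))-\nabla_wh_{w^{t-1}}(\bar z_\xi(x^{t-1})).$$

By (A7), each has norm at most $\sqrt2\mu+6\epsilon^2\le2\mu$. The conditional variance of the average is thus at most $\mu^2/(9l)$.

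The conditional means telescope, so the rounding bias does not accumulate. We obtain $\mathbb E\|G^t-\Gamma^t\|\le2\mu/3+5\epsilon^2\le\mu$, and Lemma A2 applies. The cost is (A5) multiplied by $O(\log(1/\epsilon))$.

*Lower bound.* The hypotheses of Lemma A5 are symmetric in $(X,v)$ and $(Y,a)$. Apply it to the table in the proof of Theorem 1 with these roles exchanged. The server now owns $v$, and its input does not depend on the hidden codewords. Lemmas A4 and A3 again give $\Omega(NM)=\Omega(\epsilon^{-\alpha(2+\alpha)})$. □

**Proof of Theorem 4.** *Upper bound.* The clients send one auxiliary model of resolution $\eta=\epsilon^{2(1-\alpha)}$, using $O(\epsilon^{-2\alpha}\log(1/\epsilon))$ bits. Let $R=C\sqrt\eta\ge\mu$ be the gradient bound in (A6). Let $\nu$ be the law of $\bar z_\xi$, and put $H=\log|\bar Z|$. For a distribution $\pi$ on $\bar Z$, define

$$F_\pi(w)=Q(w)+\mathbb E_{z\sim\pi}r_z(w)+\tfrac\lambda2\|w\|^2.$$

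By (A8), $\|\nabla F_\nu-\nabla F\|\le5\epsilon^2\le\mu$.

Set $T=\lceil64R^2H/\mu^2\rceil$ and $\omega=\sqrt{H/(8TR^2)}$. Start from the uniform distribution $\pi_0$. Round $t$ proceeds as follows.

1. The server chooses $w^t$ with $\|\nabla F_{\pi_t}(w^t)\|\le\mu$. Such a point exists because $F_{\pi_t}$ is smooth and bounded below.
2. For a fresh public standard Gaussian vector $\mathbf n_t$, let $y_t(z)=\langle\mathbf n_t,\nabla r_z(w^t)-\mathbb E_{z'\sim\pi_t}\nabla r_{z'}(w^t)\rangle$.
3. The clients send one bit, the sign $b_t$ of $\mathbb E_\nu y_t$.
4. The server sets $\pi_{t+1}(z)\propto\pi_t(z)e^{\omega b_ty_t(z)}$.

Let $V_t=\nabla F_\nu(w^t)-\nabla F_{\pi_t}(w^t)$. Then $\mathbb E_\nu y_t=\langle\mathbf n_t,V_t\rangle$, and

$$\mathrm{KL}(\nu\|\pi_{t+1})-\mathrm{KL}(\nu\|\pi_t)=-\omega|\langle\mathbf n_t,V_t\rangle|+\log\mathbb E_{\pi_t}e^{\omega b_ty_t}.$$

We have $\mathbb E_{\pi_t}y_t=0$ and $e^y-1-y\le e^y+e^{-y}-2$. The last term is therefore at most $\mathbb E_{\pi_t}[e^{\omega y_t}+e^{-\omega y_t}-2]$, which does not involve $b_t$.

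Given the past, each $y_t(z)$ is a centered Gaussian with variance at most $4R^2$. Since $2\omega^2R^2\le1$, this bound has conditional expectation at most $2(e^{2\omega^2R^2}-1)\le8\omega^2R^2$. The conditional expectation of $|\langle\mathbf n_t,V_t\rangle|$ is at least $\frac34\|V_t\|$. Summing, and using $\mathrm{KL}(\nu\|\pi_0)\le H$, gives

$$\frac1T\sum_t\mathbb E\|V_t\|\le\frac43\Big(\frac H{\omega T}+8\omega R^2\Big)\le8R\sqrt{H/T}\le\mu.$$

For a uniformly random $t$, we obtain $\mathbb E\|\nabla F(w^t)\|\le3\mu<\epsilon/3$, and Markov's inequality applies. These rounds use $T=O(\epsilon^{-2\alpha}\log(1/\epsilon))$ bits.

*Lower bound.* For $c\in\mathcal C$ and $a\in\mathbb R^M$, let $\Xi(a)=\frac12\|a\|^2-\sum_jc_j\sigma(a_j)$. Lemma A5 applies with one client and no client parameters, taking

$$n_1=M,\qquad A_1=\sqrt M,\qquad X_j=\sqrt M\,c_j,\qquad Y_j=\sigma(a_j).$$

The server's input does not depend on $c$.

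If $\|\nabla\Xi(a)\|\le1/2$, then $\|a\|\le3/2$. Hence every $\sigma'(a_j)=1$, and $\|a-c\|\le1/2$. Distinct codewords are at distance at least $\sqrt{3/2}>1$, so $a$ determines $c$. Choose the largest $M$ with $\frac12\kappa M^{-1/(2\alpha)}\ge\epsilon$. Lemma A3 gives $B^0_\uparrow(\epsilon)=\Omega(M)=\Omega(\epsilon^{-2\alpha})$. □

## References

1. Thapa, C.; Chamikara, M.A.P.; Camtepe, S.; Sun, L. SplitFed: When federated learning meets split learning. AAAI, 2022.
2. Mu, Y.; Shen, C. Communication and storage efficient federated split learning. arXiv:2302.05599, 2023.
3. Talebi, A. Convergence rate analysis of non-i.i.d. SplitFed learning with partial worker participation and auxiliary networks. Preprints, 2024, doi:10.20944/preprints202409.0335.v1.
4. Han, P.; Huang, C.; Tian, G.; Tang, M.; Liu, X. Convergence analysis of split federated learning on heterogeneous data. arXiv:2402.15166, 2024.
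5. Dachille, J.; Huang, C.; Liu, X. The impact of cut layer selection in split federated learning. arXiv:2412.15536, 2024.
6. Han, D.J.; Bhatti, H.I.; Lee, J.; Moon, J. Accelerating federated learning with split learning on locally generated losses. ICML Workshop on Federated Learning, 2021.
7. Nair, S.; Lin, M.; Ju, P.; Talebi, A.; Bentley, E.S.; Liu, J. FSL-SAGE: Accelerating federated split learning via smashed activation gradient estimation. ICML, 2025.
8. Fang, C.; Li, C.J.; Lin, Z.; Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
9. Arjevani, Y.; Carmon, Y.; Duchi, J.C.; Foster, D.J.; Srebro, N.; Woodworth, B. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365, 2019.
10. Jadbabaie, A.; Makur, A.; Shah, D. Gradient-based empirical risk minimization using local polynomial regression. arXiv:2011.02522, 2020.
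11. Lee, D.; Lu, W.; Makur, A. On the oracle complexity of interpolation-based gradient descent. arXiv:2606.19878, 2026.
12. Alistarh, D.; Korhonen, J.H. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.
13. Bakhvalov, N.S. On the approximate calculation of multiple integrals. *Journal of Complexity* **2015**, *31*, 502–516 (Russian original, 1959).
14. Vavasis, S.A. Black-box complexity of local minimization. *SIAM Journal on Optimization* **1993**, *3*, 60–80.
15. Alistarh, D.; Grubic, D.; Li, J.; Tomioka, R.; Vojnovic, M. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
16. Hardt, M.; Rothblum, G.N. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
17. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Lower bounds for finding stationary points I. arXiv:1710.11606, 2017.
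18. Peng, Y.; Tang, Z.; Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
19. van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*. Springer, 1996.
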